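\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill $\Box$}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\qed\par\smallskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1.}}{\qed\par\smallskip}

\newcommand{\alg}{\textsc{Shazoo}}
\newcommand{\treeopt}{\textsc{TreeOpt}}
\newcommand{\wta}{\textsc{wta}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scL}{\mathcal{L}}
\newcommand{\scM}{\mathcal{M}}
\newcommand{\spin}{\{-1,+1\}}

\title{Mincuts in Hindsight:\\ A Short Proof of the Shazoo Mistake Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg\ algorithm of Vitale, Cesa-Bianchi, Gentile and Zappella predicts the node labels of a weighted tree online, with a nearly optimal number of mistakes. Its predictions rest on minimum cuts that change as labels arrive, and most of the original analysis is spent on following these changes. We give a short, self-contained proof of the same mistake bound. One telescoping sum shows that almost every path added to the subtree spanned by the observed nodes is labeled correctly by all later minimum cuts. The few remaining paths supply the lines that appear in the bound, and a halving argument counts the mistakes on each line. The constants are explicit and the lines are node-disjoint.
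\end{abstract}

\section{Introduction}
In online node classification, a learner who knows a graph must guess the labels of its nodes in an order chosen by an adversary. Trees are a basic case, since a general graph can be replaced by one of its spanning trees. On unweighted trees, \treeopt~\cite{CBGV09} is optimal up to a constant factor. On line graphs, the nearest-neighbor rule was analyzed in~\cite{HLP08}, and with weights in the work on \wta~\cite{CBGVZ10}. Vitale, Cesa-Bianchi, Gentile and Zappella~\cite{VCGZ} combined the two approaches in \alg, which estimates the labels of certain branching nodes by a minimum cut and then applies a nearest-neighbor rule. Their main result \cite[Theorem~2]{VCGZ} bounds the number of mistakes by a sum of $\scO(\xi)$ logarithmic terms, one for each line in an edge-disjoint family. Here $\xi$ is the largest number of edges whose total weight is within the weighted cutsize of the labeling. They also show that an adversary with this weight budget can force $\xi/2$ mistakes in expectation.

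The proof in~\cite{VCGZ}, the only one we know of, treats each uniformly labeled cluster separately. It compares the true presentation order with a modified one, and it counts the directions from which wrong predictions come through a superset built by three kinds of steps. The lines attached to these directions overlap, so they are then arranged in a forest and cut into disjoint pieces.

The proof below needs none of these constructions. Each new node is joined by a path to the subtree spanned by the earlier ones. We ask a single question about this path: does any minimum cut, \emph{now or later}, cross it? The true labeling is the last minimum cut, so the question detects both true label changes and wrong estimates. A telescoping sum shows that the answer is yes at most $2\xi$ times (Lemma~\ref{lm:unstable}). The lines of the theorem are pieces of these $2\xi$ paths, and are therefore disjoint from the start.

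Several ingredients are borrowed. Charging a step to one edge of the newly added path, and turning weight into cardinality through $\xi$, is an idea of \cite[Lemmas~5 and~6]{VCGZ}. The halving argument is the usual one for nearest neighbors on a line; see \cite{CBGVZ10} and \cite[Lemma~7]{VCGZ}. The added paths are those of the greedy online Steiner tree~\cite{IW91}, and online routing was linked to node prediction in~\cite{FK08}. Combining minimum cuts through submodularity is classical~\cite{Top78,PQ80}. The structure of the set of all minimum cuts was also used in~\cite{HPG15}, to design a different predictor for unweighted graphs. What we add is the idea of combining all future minimum cuts, and the resulting choice of lines. No result from these papers is assumed.

\section{Preliminaries and basic notation}
Let $T=(V,E,W)$ be a tree with $n$ nodes and edge weights $W_e>0$. Distances are resistance distances: $d(u,v)$ is the sum of $1/W_e$ over the path from $u$ to $v$. A labeling is a map $z:V\to\spin$. It \textbf{cuts} an edge if it gives different labels to the two endpoints. For a subgraph $G$ of $T$, let $c_G(z)$ be the total weight of the edges of $G$ cut by $z$.

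The true labeling is denoted by $y$. The edges it cuts are the \textbf{$\phi$-edges}, and $\Phi^W=c_T(y)$ is its \textbf{weighted cutsize}. Throughout,
\[
\xi=\xi(\Phi^W)=\max\Bigl\{|E'| \,:\, E'\subseteq E,\ \sum_{e\in E'}W_e\le\Phi^W\Bigr\}~.
\]
In particular there are at most $\xi$ $\phi$-edges, and $\xi\le n-1$.

The nodes arrive in an arbitrary order $i_1,\dots,i_n$. In step $t$ the learner predicts $y(i_t)$ and is then told its value. By \textbf{time $t$} we mean the end of step $t$, when the \textbf{revealed} nodes are $i_1,\dots,i_t$. A labeling is \textbf{$t$-consistent} if it agrees with $y$ on these nodes. It is a \textbf{$t$-mincut} if it minimizes $c_T$ among the $t$-consistent labelings. The only $n$-mincut is $y$.

Since $y$ is always consistent, no mincut can cut an edge heavier than $\Phi^W$. Hence, for every $t$ and every $t$-mincut $z$,
\begin{equation}\label{eq:far}
z(u)\ne z(v)\quad\Longrightarrow\quad \Phi^W d(u,v)\ge1~.
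\end{equation}

\section{The Shazoo algorithm}
We recall the algorithm of~\cite{VCGZ}. In step $t$, the following notions all refer to time $t-1$. A \textbf{fork} is an unrevealed node from which three edge-disjoint paths lead to revealed nodes. Forks and revealed nodes are called \textbf{hinge nodes}. The \textbf{connection nodes} for $i_t$ are the hinge nodes $j$ such that the path from $i_t$ to $j$ contains no other hinge node.\footnote{In the language of~\cite{VCGZ}, these are the connection nodes of the hinge tree containing $i_t$. If $i_t$ is a fork, it is its own only connection node.} For an unrevealed node $j$, let $\cut(j,\sigma)$ be the least value of $c_T(z)$ over the consistent labelings with $z(j)=\sigma$, and put $\Delta(j)=\cut(j,-1)-\cut(j,+1)$. For a revealed node put $\Delta(j)=y(j)$.

\alg\ predicts $\sgn\,\Delta(j)$, where $j$ is nearest to $i_t$ among the connection nodes with $\Delta(j)\neq0$, with arbitrary tie-breaking. If there is no such node, it predicts $-1$. We use only the following consequence of this rule.

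\begin{lemma}\label{lm:witness}
If \alg\ errs in step $t\ge2$, then there are a node $j_t$, nearest to $i_t$ among the hinge nodes at time $t-1$, and a $(t-1)$-mincut $z_t$ such that $z_t(j_t)\ne y(i_t)$.
\end{lemma}
\begin{proof}
The hinge nodes nearest to $i_t$ are connection nodes. If all of them had $y(i_t)\Delta(j)>0$, the prediction would be correct. So one of them, $j_t$, has $y(i_t)\Delta(j_t)\le0$. If $j_t$ is revealed, then $y(j_t)\ne y(i_t)$ and any $(t-1)$-mincut will do. Otherwise $\cut(j_t,-y(i_t))\le\cut(j_t,y(i_t))$, and we take a labeling that attains the left-hand side.
\end{proof}

\section{Mistake bound analysis}
An \textbf{in-cluster line graph} is a path $L$ of $T$, possibly a single node, on which $y$ is constant. Let $|L|$ be its number of nodes and $R^W_L$ the distance between its ends, and set
\[
m_L=\min\Bigl\{|L|,\ 1+\bigl\lfloor\log_2\bigl(1+\Phi^WR^W_L\bigr)\bigr\rfloor\Bigr\}~.
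\]

\begin{theorem}\label{th:ub}
Every labeled weighted tree $(T,y)$ has a set $\scL_T$ of at most $5\xi+1$ node-disjoint in-cluster line graphs such that, for every presentation order, \alg\ makes at most $10\sum_{L\in\scL_T}m_L$ mistakes.
\end{theorem}

Node-disjoint lines are edge-disjoint, so this gives \cite[Theorem~2]{VCGZ} with explicit constants. The term $+1$ matters only when $y$ is constant. It is needed there, because $\xi=0$ and the first prediction can still be wrong.

\begin{remark}
The same bound holds for every predictor that satisfies Lemma~\ref{lm:witness}. For example, in each step one may choose any current mincut and output the label it gives to any nearest hinge node.
\end{remark}

\section*{Proof of Theorem~\ref{th:ub}}
Fix a presentation order. We split $T$ into one path per step and show that few of these paths are ever cut by a later mincut. We then extract the lines from those paths and count the mistakes line by line.

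Let $S_t$ be the smallest subtree containing $i_1,\dots,i_t$. For $t\ge2$, the \textbf{branch} $P_t$ is the path from $i_t$ to the nearest node $p_t$ of $S_{t-1}$, and $p_t$ is its \textbf{foot}. If $i_t\in S_{t-1}$, the branch is the single node $p_t=i_t$. Put also $p_1=i_1$ and $P_1=\{i_1\}$. Thus $S_t=S_{t-1}\cup P_t$, and $P_t$ meets $S_{t-1}$ only in $p_t$. Three facts follow.
\begin{itemize}
\item[(a)] \emph{The branches are edge-disjoint, and the paths $P_t\setminus\{p_t\}$ are node-disjoint.}
\item[(b)] \emph{The hinge nodes at time $t$ are exactly $i_1,\dots,i_t$ and $p_1,\dots,p_t$.} Indeed, the forks are the unrevealed nodes of degree at least three in $S_t$. An unrevealed node of $S_t$ first appeared inside a branch, with degree two, and it has gained a third edge exactly when it is the foot of a later branch.
\item[(c)] \emph{The node $j_t$ of Lemma~\ref{lm:witness} is also nearest to $p_t$ among the hinge nodes at time $t-1$, and it lies on every branch $P_s$ with $s<t$ that contains $p_t$.} Indeed, all paths from $i_t$ to $S_{t-1}$ go through $p_t$. Moreover, a path in $S_{t-1}$ can leave $P_s$ only at a node shared by two of $P_1,\dots,P_{t-1}$. Such a node is a foot, hence a hinge node.
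\end{itemize}

Let $Z_t$ be the set of all labelings that are $s$-mincuts for some $s\ge t$. Its members are $t$-consistent, and $Z_1\supseteq\dots\supseteq Z_n=\{y\}$. Call step $t$, and its branch, \textbf{stable} if every labeling in $Z_t$ is constant on $P_t$. In that case all labelings in $Z_t$, including $y$, equal $y(i_t)$ on the whole of $P_t$.

\begin{lemma}\label{lm:unstable}
At most $2\xi$ steps are unstable.
\end{lemma}
\begin{proof}
Write $\wedge$ and $\vee$ for the nodewise minimum and maximum. Any two labelings satisfy
\[
c_{S_t}(g\wedge z)+c_{S_t}(g\vee z)\le c_{S_t}(g)+c_{S_t}(z)~.
\]
Indeed, an edge contributes equally to both sides unless $g$ and $z$ cut it in opposite directions, and then it contributes nothing to the left.

Any labeling of $S_t$ extends to $T$ without cutting further edges, by copying to each node the label of the nearest node of $S_t$. So a $t$-mincut $z$ also minimizes $c_{S_t}$ among the $t$-consistent labelings. If $g$ is $t$-consistent, then so is $g\vee z$, whence $c_{S_t}(g\vee z)\ge c_{S_t}(z)$. Therefore
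\begin{equation}\label{eq:meet}
c_{S_t}(g\wedge z)\le c_{S_t}(g)\qquad\text{for every $t$-consistent $g$ and every $t$-mincut $z$.}
\end{equation}

Let $g_t$ be the nodewise minimum of all labelings in $Z_t$. We get $g_{t-1}$ from $g_t$ by taking the minimum with the $(t-1)$-mincuts one after another, and the labeling stays $(t-1)$-consistent throughout. By~\eqref{eq:meet},
\[
c_{S_{t-1}}(g_{t-1})\le c_{S_{t-1}}(g_t)=c_{S_t}(g_t)-c_{P_t}(g_t)~.
\]
Summing over $t$ gives
\[
\sum_{t=2}^n c_{P_t}(g_t)\le c_{S_n}(g_n)=c_T(y)=\Phi^W~.
\]
If step $t$ is unstable and $y(i_t)=+1$, then $g_t$ is $+1$ at $i_t$ and $-1$ somewhere else on $P_t$, so it cuts an edge of $P_t$. Choose one such edge for each such step. These edges are distinct by~(a) and have total weight at most $\Phi^W$, so there are at most $\xi$ of them. Exchanging the two labels gives the same bound for the unstable steps with $y(i_t)=-1$.
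\end{proof}

We can now define the lines. Let $X$ be the set of feet of the unstable branches, so that $|X|\le2\xi$. Delete from the unstable branches all nodes of $X$ and all $\phi$-edges, and let $\scL$ be the set of remaining pieces. By~(a), removing from each unstable branch its own foot leaves at most $2\xi$ node-disjoint paths. Each further deletion of a node or an edge adds at most one piece. Hence $\scL$ consists of at most $2\xi+2\xi+\xi=5\xi$ node-disjoint in-cluster line graphs.

Let $\scM$ be the set of stable steps $t\ge2$ in which \alg\ errs. For each $t\in\scM$, fix $j_t$ and $z_t$ as in Lemma~\ref{lm:witness}. Stability gives $y(p_t)=y(i_t)$, so
\begin{equation}\label{eq:wrong}
z_t(j_t)\ne y(p_t)~,\qquad\text{and}\qquad z_t\in Z_s\ \text{ for all } s<t~.
\end{equation}
We count the steps of $\scM$ through their feet.

\begin{lemma}\label{lm:apart}
If $s<t$ are in $\scM$, then $d(p_t,j_t)\le d(p_s,p_t)$ and $2\,\Phi^Wd(p_s,p_t)\ge1$. In particular, the steps of $\scM$ have distinct feet.
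\end{lemma}
\begin{proof}
By~(b), $p_s$ is a hinge node at time $t-1$, so~(c) gives the first inequality. If $y(p_s)\ne y(p_t)$, the second follows from~\eqref{eq:far} applied to $y$. Otherwise, the stability of $s$ and~\eqref{eq:wrong} give $z_t(p_s)=y(p_s)=y(p_t)\ne z_t(j_t)$. Then~\eqref{eq:far} and the triangle inequality yield $1\le\Phi^Wd(p_s,j_t)\le2\,\Phi^Wd(p_s,p_t)$.
\end{proof}

\begin{lemma}\label{lm:exit}
If $t\in\scM$ and $p_t\notin X$, then $p_t$ lies on a line $L\in\scL$, and the path from $p_t$ to $j_t$ leaves $L$ through one of its ends.
\end{lemma}
\begin{proof}
Take a branch $P_s$ with $s<t$ that contains $p_t$. By~(c) it also contains $j_t$. If it were stable we would have $z_t(j_t)=y(i_s)=y(p_t)$, contrary to~\eqref{eq:wrong}. So $P_s$ is unstable, and $p_t$ lies on a piece $L\in\scL$ of $P_s$.

It remains to show that $j_t\notin L$. Suppose that $j_t\in L$. Then $j_t\notin X$, so by~(b) it is either revealed at time $t-1$ or the foot of a stable branch $P_r$ with $r<t$. In both cases $z_t(j_t)=y(j_t)$. But $y(j_t)=y(p_t)$ because $y$ is constant on $L$, and this again contradicts~\eqref{eq:wrong}.
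\end{proof}

\begin{proofof}{Theorem~\ref{th:ub}}
Fix $L\in\scL$ and an end $a$ of $L$. Let $t_1<\dots<t_k$ be the steps $t\in\scM$ for which $p_t\in L$ and the path from $p_t$ to $j_t$ leaves $L$ through $a$. Put $x_r=d(a,p_{t_r})$. For $2\le r\le k$, Lemma~\ref{lm:apart} gives
\[
x_r<d(p_{t_r},j_{t_r})\le d(p_{t_{r-1}},p_{t_r})=|x_{r-1}-x_r|~.
\]
As $x_{r-1}\ge0$, this forces $x_r<x_{r-1}/2$. If $k\ge2$, the second inequality of Lemma~\ref{lm:apart} and $x_1\le R^W_L$ now give
\[
1\le2\,\Phi^W(x_{k-1}-x_k)\le2\,\Phi^Wx_{k-1}\le2^{3-k}\,\Phi^WR^W_L~.
\]
So in all cases $k\le3+\lfloor\log_2(1+\Phi^WR^W_L)\rfloor$. By Lemma~\ref{lm:exit}, every step of $\scM$ with its foot on $L$ is counted at one of the two ends. There are also at most $|L|$ such steps, since their feet are distinct. Their number is therefore at most $6m_L$.

Again by Lemma~\ref{lm:exit}, every mistake not yet counted occurs in the first step, in one of the at most $2\xi$ unstable steps, or in one of the at most $|X|\le2\xi$ steps of $\scM$ with foot in $X$. The total number of mistakes is thus at most
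\begin{equation}\label{eq:total}
1+4\xi+6\sum_{L\in\scL}m_L~.
\end{equation}

Finally, let $\scL_T$ maximize $\sum_L m_L$ over all sets of at most $5\xi+1$ node-disjoint in-cluster line graphs, and let $B$ be the maximum. This choice does not depend on the presentation order. The set $\scL$ is a candidate, so $\sum_{L\in\scL}m_L\le B$. Any $\xi+1\le n$ single nodes form another candidate, so $\xi+1\le B$. Hence~\eqref{eq:total} is at most $4B+6B=10B$.
\end{proofof}

\end{document}
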